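# Adaptive Laplacian Smoothing With Differential Privacy: One Algorithm Is Optimal for Every Low-Pass Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Laplacian smoothing lowers the effective dimension of private learning problems with a linear equality constraint. The known utility bounds, however, concern one smoothing operator fixed in advance, and they require tuning to the size of the unknown solution. We remove both restrictions. For any public graph, we give one $(\epsilon,\delta)$-differentially private algorithm whose output is exactly feasible and whose expected excess empirical risk is**

$$\mathcal O\Big(\frac{l}{n\epsilon}\Big[\inf_Q\|x^*\|_Q\sqrt{\operatorname{tr}(Q^{-1})\log(1/\delta)}+\|x^*\|\log(1/\delta)\Big]\Big),$$

**plus a tolerance that costs only running time. Here $l$ is the Lipschitz constant, $x^*$ is the solution, and the infimum covers all low-pass operators of the graph. The algorithm receives no bound on $x^*$, and the hidden constant is absolute. The same algorithm adapts to unknown strong convexity. For sufficiently large samples, we prove matching lower bounds for every low-pass operator. We also show that no Rényi differentially private algorithm has a guarantee of this form. For a step-shaped solution on a cycle of length $d$, the dimension factor falls from $d^{1/4}$, with the best Laplacian coefficient, to $\log d$.**

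***Index Terms*—Differential privacy, equality constrained optimization, Laplacian smoothing, oracle inequalities, lower bounds.**

## I. Introduction

Models trained on medical or financial records can reveal those records. Differential privacy (DP) [2] limits this disclosure, and its worst-case cost in convex empirical risk minimization (ERM) is well understood [3]. Structured models, such as the graph-guided fused Lasso, take the form

$$\min_{x\in\mathbb R^{d},\,y}\Big\{f(x)+r(y),\ \text{ s.t. }Ax+By=c\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where the losses $f_i$ are convex, $l$-Lipschitz and $g$-smooth, and $r$ is convex. Throughout, we write

$$\rho=\frac{l\sqrt{\log(1/\delta)}}{n\epsilon}.$$

Liu *et al.* [1] solve (1) by a private stochastic alternating direction method of multipliers (ADMM). Following [4], [5], they multiply each noisy step by $Q_\nu^{-1}$, where $Q_\nu=I+\nu\mathcal L$ and $\mathcal L\succeq0$ is the Laplacian of a cycle. For general convex (GC) objectives, their main theorem [1, Theorem 3] gives error $\mathcal O(\rho\sqrt{\tau d})$, where $\tau d=\operatorname{tr}(Q_\nu^{-1})$. They also treat strongly convex (SC) objectives.

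### A. Motivations and Our Contributions

The constant in that theorem depends on the solution $x^*$. With starting point $0$, the estimate in [1, Lemma 4] contains $\|x^*\|_{\widehat G}^2$ for a matrix $\widehat G\succeq Q_\nu$. Balancing this term against the noise gives at best

$$\rho\sqrt{\tau d}\,\|x^*\|_{Q_\nu}. \tag{2}$$

The balancing requires knowledge of $\|x^*\|_{Q_\nu}$. Without it, the bound is quadratic in this norm. Moreover, increasing $\nu$ lowers $\tau$ but raises the norm. Both the operator and the scale should therefore depend on the private solution.

We determine the cost of choosing them privately.

- We propose differentially private adaptive Laplacian smoothing (DP-ALS). It attains (2) simultaneously for all $\nu$, and for all other low-pass operators of a given graph. The additional error is $\mathcal O(l\|x^*\|\log(1/\delta)/(n\epsilon))$, which (2) absorbs when $\tau d\ge\log(1/\delta)$. No logarithm of $n$, $d$ or a search range appears (Theorem 2).
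- Without knowing the strong convexity parameter $\mu$, DP-ALS also attains the best trade-off between noise and smoothing bias for SC objectives (Theorem 3).
- We prove matching lower bounds for every low-pass operator. In particular, the additional GC error is necessary. Rényi DP algorithms, including those of [1], cannot achieve the GC guarantee (Theorem 4).

Our improvement concerns utility and prior knowledge. DP-ALS uses full gradients and solves a convex subproblem involving $r,A,B,c$ exactly at each step. Its steps are therefore more expensive than ADMM steps.

**TABLE I.** Utility bounds, omitting tolerances. Here $d_Q=\operatorname{tr}(Q^{-1})$ and $\Lambda=\log(1/\delta)$. The entry for [6] is the privacy term of a population bound.

| Algorithm | Case | Must be supplied | Utility bound |
|---|---|---|---|
| DP-VRADMM [1] | GC | $\nu$, $\Vert x^*\Vert_{Q_\nu}$ | $\mathcal O(\rho\sqrt{\tau d}\,\Vert x^*\Vert_{Q_\nu})$ |
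| DP-ALS | GC | neither | $\mathcal O(\rho\inf_Q\sqrt{d_Q+\Lambda}\,\Vert x^*\Vert_Q)$ |
| Localization [6] | SC | domain diameter | $\widetilde{\mathcal O}(\rho^2d/\mu)$ |
| DP-ALS | SC | no diameter, $Q$ or $\mu$ | $\mathcal O(\inf_Q\{\rho^2(d_Q+\Lambda)/\mu+\mu\Vert x^*\Vert_{Q-I}^2\})$ |

## II. Preliminaries and Related Work

This section fixes the setting, states the privacy facts we use, and reviews the closest work.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^TQx$. The letters $C$ and $c_0$ denote positive absolute constants. We assume $0<\epsilon\le1$ and $0<\delta\le1/e$.

A data set consists of $n$ losses from a public class, and adjacent data sets differ in one loss. The quantities $r,A,B,c,l,g$ are public, and $r$ may take the value $+\infty$. Define

$$\varphi(x)=\min\{r(y):Ax+By=c\},\qquad F=f+\varphi,\qquad F^*=\min F.$$

*Assumption 1:* The function $\varphi$ is closed, proper and convex, its defining minimum is attained when finite, and $\varphi(0)<\infty$. Each $f_i$ is convex and $g$-smooth, with $\|\nabla f_i\|\le l$ on $\operatorname{dom}\varphi$. For every data set, $F$ has a minimizer $x^*$.

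Any public feasible point can be translated to the origin. The graph-guided fused Lasso of [1], with bounded features and a public graph, satisfies Assumption 1.

Let $\mathcal L$ be the Laplacian of any public graph on the $d$ coordinates. Fix an orthonormal eigenbasis $e_1,\dots,e_d$, ordered by nondecreasing eigenvalue.

*Definition 1:* A *low-pass operator* is a matrix $Q=\sum_jq_je_je_j^T$ with $1=q_1\le\dots\le q_d$. It smooths a vector through multiplication by $Q^{-1}$. Its effective dimension is $d_Q=\operatorname{tr}(Q^{-1})$.

Examples are $I+\nu\mathcal L$, $I+\nu\mathcal L^2$ and $e^{\nu\mathcal L}$. Every infimum over $Q$ refers to this class.

### B. Differential Privacy

*Definition 2:* Let $P,P'$ be the output laws of a mechanism on arbitrary adjacent data sets. The mechanism is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. It is $(\alpha,\epsilon)$-Rényi DP (RDP) if the Rényi divergence of order $\alpha>1$ satisfies $D_\alpha(P\|P')\le\epsilon$.

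*Lemma 1 ([2], [7]):*

(a) Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with independent $\mathcal N(0,T\sigma^2I)$ noise is $(\epsilon,\delta)$-DP if $\sigma\ge2\Delta\sqrt{\log(1/\delta)}/\epsilon$.

(b) Fix a threshold $\Theta$ and a sequence of real queries $Y_j$ of sensitivity $\Delta$. Draw independent $\omega\sim\mathrm{Lap}(2\Delta/\epsilon)$ and $\xi_j\sim\mathrm{Lap}(4\Delta/\epsilon)$. Reporting the first $j$ with $Y_j+\xi_j\ge\Theta+\omega$, or that none exists, is $(\epsilon,0)$-DP.

(c) The parameters $(\epsilon,\delta)$ add under adaptive composition. On data sets differing in $w$ losses, an $(\epsilon,\delta)$-DP mechanism satisfies $P(O)\le e^{w\epsilon}(P'(O)+w\delta)$.

(d) An $(\alpha,\epsilon)$-RDP mechanism satisfies $P(O)\le(e^\epsilon P'(O))^{1-1/\alpha}$, for any finite $\epsilon$.

Part (a) is Gaussian RDP composition, converted to DP at order $1+2\log(1/\delta)/\epsilon$. Part (b) is the AboveThreshold mechanism [2, Theorem 3.23]. For an infinite sequence, the inequality for the outcome "none" follows by taking limits.

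### C. Smoothing and Geometry in Private ERM

The methods of [1], [5] use a fixed $Q_\nu$. Private mirror descent [8] and its accelerated version [9] exploit more general geometry, but they are tuned to a given constraint set.

In Gaussian sequence estimation, blockwise shrinkage is known to compete with all monotone linear filters [10]. We borrow the block structure from that literature. Adaptive shrinkage has also been applied to a single private Gaussian release [11].

### D. Adaptation to Unknown Parameters

Private model selection [12] and parameter-free online learning [13] adapt to the norm of the solution, with logarithmic losses. Private localization [6] adapts to growth on a domain of known diameter, also with logarithmic losses. These works study population risk. Without privacy, the price of adaptation is studied in [17], [18], and [18] uses a norm penalty to estimate a radius.

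The private radius searches in [14], [15] use AboveThreshold and pay for the number of scales inspected. Stability-based histograms avoid this payment for independent samples, as in [16]. Our search combines these two ideas with the convexity of the optimal value as a function of the radius. We know of no earlier private convex ERM bound that is linear in an unrestricted, unknown $\|x^*\|$ with the optimal coefficient, even for $Q=I$.

## III. Differentially Private Adaptive Laplacian Smoothing

We first define one norm that represents all low-pass operators. We then give a solver for a ball in this norm, a private choice of radius, and the complete algorithm.

### A. Adaptive Laplacian Smoothing

Let $m=\lceil\log(1/\delta)\rceil$ and $m_b=2^bm$. Block $0$ consists of the indices $j\le m_0$, and block $b\ge1$ of the indices $m_{b-1}<j\le m_b$, always with $j\le d$. Let $P_b$ project onto the eigenvectors in block $b$. Define

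$$N(x)=\sum_{b\ge0}\sqrt{m_b}\,\|P_bx\|,\qquad N_*(x)=\max_{b\ge0}\frac{\|P_bx\|}{\sqrt{m_b}},\qquad H=\sum_{b\ge0}m_bP_b.$$

The norms $N$ and $N_*$ are dual, and

$$\sqrt m\,\|x\|\le\|x\|_H\le N(x),\qquad\sum_b1/m_b\le2. \tag{3}$$

Subscripts $<b$ and $\ge b$ restrict a sum to the indicated blocks.

### B. Key Properties

*Property 1: If $Z\sim\mathcal N(0,I)$, then $\mathbb E N_*(Z)^2\le3$.*

*Proof:* The variable $X_b=\|P_bZ\|^2/m_b$ has mean at most $1$ and variance at most $2/m_b$. Hence $\mathbb E\max_bX_b\le1+(\sum_b\operatorname{Var}X_b)^{1/2}\le3$. □

*Property 2: For every low-pass $Q$ and every $b\ge1$, we have $N_{\ge b}(x)\le2\sqrt{d_Q}\,\|P_{\ge b}x\|_Q$. In particular,*

$$N(x)\le\sqrt m\,\|x\|+2\inf_Q\sqrt{d_Q}\,\|x\|_Q. \tag{4}$$

*Proof:* For each nonempty block $i\ge1$, put $\bar q_i=q_{m_{i-1}}$. Block $i-1$ has at least $m_i/4$ indices, all with $q_j\le\bar q_i$. Summing over the nonempty blocks gives $\sum_{i\ge1}m_i/\bar q_i\le4d_Q$. Also, $\bar q_i\|P_ix\|^2\le\|P_ix\|_Q^2$. The Cauchy–Schwarz inequality completes the proof. □

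### C. Private Optimization on a Ball

Let $\chi$ be a public closed proper convex function, and let $o\in\operatorname{dom}\chi$. Put

$$G=f+\chi,\qquad V(t)=\min\{G(x):N(x-o)\le t\}.$$

Algorithm 1 is accelerated dual averaging [19] with the regularizer

$$\psi(x)=N(x)+\frac{\|x\|_H^2}{2D}.$$

---
**Algorithm 1** Smooth$(\chi,o,D,\sigma)$

1. If $D=0$, return $o$.
2. Set $T=\lceil2\sqrt{gD/(m\sigma)}\rceil$, $W_t=t(t+1)/2$, $\gamma=2\sigma W_T$ and $x_0=z_0=o$.
3. For $t=1,\dots,T$:
   - $p_t=(W_{t-1}x_{t-1}+tz_{t-1})/W_t$;
   - $\mathcal G_t=\nabla f(p_t)+u_t$, with fresh $u_t\sim\mathcal N(0,T\sigma^2I)$;
   - $z_t=\arg\min_{N(z-o)\le D}\{\langle\sum_{i\le t}i\mathcal G_i,z\rangle+W_t\chi(z)+\gamma\psi(z-o)\}$;
   - $x_t=(W_{t-1}x_{t-1}+tz_t)/W_t$.
4. Return $x_T$.

---

To see the smoothing, take $\chi=0$ and $o=0$, and suppose that the ball constraint is inactive. With $S=\sum_{i\le t}i\mathcal G_i$, the update is

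$$P_bz_t=-\frac{D}{\gamma m_b}\Big(1-\frac{\gamma\sqrt{m_b}}{\|P_bS\|}\Big)_+P_bS.$$

Thus the observed energy in each frequency band determines how strongly that band is damped.

### D. Private Choice of the Radius

The function $V$ is finite, convex and nonincreasing. It is continuous at $0$ because $G$ is closed. Hence the numbers

$$h_j=\frac{V(2^j)-V(2^{j+1})}{2^j}$$

are nonnegative and nonincreasing in $j$.

Fix a tolerance $\eta=2^{j_0}$, where $j_0\in\mathbb Z\cup\{-\infty\}$, and put $\theta=2l/(n\sqrt m)$. We use deterministic estimates satisfying

$$|\hat h_j-h_j|\le3\theta\qquad(j\ge j_0). \tag{5}$$

For $\eta=0$, take $\hat h_j=h_j$. This defines an ideal mechanism, for which we claim no running time.

For $\eta>0$, run Algorithm 1 with radius $t$, parameter $\sigma=\theta/3$ and no noise. Let $\hat V(t)$ be the value of $G$ at its output. Lemma 4 below gives $0\le\hat V(t)-V(t)\le\theta t$. For $j=j_0,j_0+1,\dots$, compute

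$$\hat h_j=\frac{\hat V(2^j)-\hat V(2^{j+1})}{2^j}\in[h_j-2\theta,\,h_j+\theta].$$

At the first estimate that is at most $\theta$, stop, and set that estimate and all later ones to zero. Monotonicity of $h_j$ gives (5).

---
**Algorithm 2** Radius$(\chi,o,\epsilon,\delta)$

1. Set $s=100\theta/\epsilon$ and $\Theta=2s\log(140/\delta)$.
2. Draw independent $\omega\sim\mathrm{Lap}(s/2)$ and $\xi_j\sim\mathrm{Lap}(s)$.
3. Call $j>j_0$ *active* if $\hat h_{j-1}-\hat h_j\ge s$.
4. Put $Y_j=\hat h_{j-1}-\frac32\hat h_j$. Say that $j$ *passes* if $Y_j+\xi_j\ge\Theta+\omega$.
5. Return $\hat D=2^{\hat\jmath}$, where $\hat\jmath$ is the largest active index that passes, or $j_0$ if there is none.

---

An active index satisfies

$$h_{j-1}-h_j\ge s-6\theta\ge s/2. \tag{6}$$

Since $h_j\ge0$, the active set is bounded above, so $\hat\jmath$ is well defined. The coefficient $3/2$ exceeds $1$, which we use for privacy. It is smaller than the grid ratio $2$, which we use for utility.

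### E. The Complete Algorithm

We restart with increasing privacy budgets, in the spirit of [20]. Stages are numbered downward. The quantities $m$, $N$ and $\theta$ stay fixed across stages.

---
**Algorithm 3** DP-ALS for GC and SC Objectives

**Input:** $\epsilon,\delta,l,g$, a tolerance $\eta$, and a number of stages $K\ge1$.

1. Set $x^{K+1}=0$.
2. For $k=K,\dots,1$:
   - set $\epsilon_k=\epsilon/(4k^2)$, $\delta_k=\delta/(4k^2)$ and $\sigma_k=4l\sqrt{\log(1/\delta_k)}/(n\epsilon_k)$;
   - set $\Theta_k=200\theta\log(140/\delta_k)/\epsilon_k$ and $\lambda_k=20\Theta_k+24\sigma_k$;
   - $\hat D_k=\text{Radius}(\varphi+\lambda_kN,\,x^{k+1},\,\epsilon_k,\delta_k)$;
   - $x^k=\text{Smooth}(\varphi+\lambda_kN,\,x^{k+1},\,\hat D_k,\sigma_k)$.
3. Output $\bar x=x^1$ and a point $\bar y$ attaining $\varphi(\bar x)$.

---

Since $m\ge\log(1/\delta)\ge1$ and $\log(140/\delta_k)\le Ck\log(1/\delta)$, we have

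$$\lambda_k\le Ck^3\rho. \tag{7}$$

### F. Privacy Analysis

*Lemma 2: Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof:* Fix adjacent data sets, and mark the quantities of the second with primes. The function $f-f'$ is $(2l/n)$-Lipschitz on the feasible set. By (3),

$$\big|(V(t)-f(o))-(V'(t)-f'(o))\big|\le\theta t.$$

Thus $|h_j-h_j'|\le3\theta$, $|\hat h_j-\hat h_j'|\le9\theta$ and $|Y_j-Y_j'|\le25\theta$.

Let $\mathcal A,\mathcal A'$ be the two active sets. Consider the auxiliary mechanism that scans only the fixed list $\mathcal A\cap\mathcal A'$, in decreasing order. By Lemma 1(b), its output laws on the two data sets are within a factor $e^\epsilon$.

On the first data set, couple the auxiliary mechanism with Algorithm 2 by using the same noise. Their outputs agree unless an index in $\mathcal A\setminus\mathcal A'$ passes. List $\mathcal A$ as $j_1>j_2>\cdots$. By (6), $h_{j_i}\ge(i-1)s/2$. If $j_i\notin\mathcal A'$, then $\hat h_{j_i-1}-\hat h_{j_i}<s+18\theta$, and so

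$$Y_{j_i}=(\hat h_{j_i-1}-\hat h_{j_i})-\tfrac12\hat h_{j_i}\le2s-\frac{(i-1)s}4.$$

We have $\mathbb Ee^{(\xi_j-\omega)/(2s)}=\frac43\cdot\frac{16}{15}<\frac32$. By Markov's inequality and a union bound, the outputs differ with probability at most

$$\sum_{i\ge1}\frac32\exp\Big(1-\frac{i-1}8-\frac\Theta{2s}\Big)\le35\cdot\frac\delta{140}=\frac\delta4.$$

The same bound holds on the second data set. Therefore $P(O)\le e^\epsilon P'(O)+(1+e^\epsilon)\delta/4\le e^\epsilon P'(O)+\delta$. □

*Theorem 1 (Privacy Guarantee for DP-ALS): Under Assumption 1, the output of Algorithm 3 is $(\epsilon,\delta)$-DP for every $K$ and $\eta$.*

*Proof:* Condition on all earlier outputs. The noisy call to Algorithm 1 in stage $k$ accesses the data only through the vectors $\mathcal G_t$, and $\nabla f$ has sensitivity $2l/n$. By Lemmas 1(a) and 2, both calls in this stage are $(\epsilon_k,\delta_k)$-DP. Composition gives the result, because $2\sum_k1/(4k^2)<1$. □

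The estimates $\hat h_j$ and the running time are not released.

## IV. Theoretical Guarantees

The criterion in [1] is $R(x,y)+\zeta\|Ax+By-c\|$, where $\zeta>0$ and

$$R(x,y)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle+r(y)-r(y^*)-\langle r'(y^*),y-y^*\rangle.$$

Here $\nabla f(x^*)=-A^T\lambda^*$ and $r'(y^*)=-B^T\lambda^*$ for an optimal multiplier $\lambda^*$. Our output is feasible, so the linear terms cancel. Whenever such a multiplier exists,

$$R(\bar x,\bar y)+\zeta\|A\bar x+B\bar y-c\|=F(\bar x)-F^*\qquad\text{for every }\zeta.$$

It therefore suffices to bound the right side.

*Proof Sketch:*

- Lemmas 3 and 4 show that Algorithm 1 has error $\mathcal O(\sigma D)$, however many blocks there are.
- Lemma 5 shows that the selected radius is never too large, and that little is lost if it is too small.
- Lemma 6 turns these facts into a contraction across stages, which gives both the GC and SC bounds.

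### A. Utility Bounds of DP-ALS

*Lemma 3 (One-Iteration Noise Bound): Let $\Xi$ be closed, proper and convex, with domain in $\{N\le D\}$. Let $z$ minimize $\Psi=\Xi+\psi$, and let $u\sim\mathcal N(0,\varsigma^2I)$. Then*

$$\mathbb E\sup_x\Big\{\langle u,z-x\rangle+\frac{\|x-z\|_H^2}{4D}-\Psi(x)+\Psi(z)\Big\}\le4D\varsigma^2.$$

*Proof:* By optimality, there is a subgradient $v=\sum_b\sqrt{m_b}\,v_b$ of $N$ at $z$ such that $-v-Hz/D\in\partial\Xi(z)$. Here $v_b$ lies in block $b$, $\|v_b\|\le1$, and $P_bz=\|P_bz\|v_b$.

Fix $x\in\operatorname{dom}\Xi$. Put $\beta_b=\|P_bx\|-\langle v_b,x\rangle\ge0$ and $\beta=\sum_b\sqrt{m_b}\,\beta_b$. The subgradient inequality for $\Xi$ gives

$$\Psi(x)-\Psi(z)\ge\beta+\frac{\|x-z\|_H^2}{2D}. \tag{8}$$

Split the movement in each block into a change of length and a change of direction:

$$P_b(x-z)=(\|P_bx\|-\|P_bz\|)v_b+w_b,\qquad w_b=P_bx-\|P_bx\|v_b.$$

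Expanding the square gives $\|w_b\|^2\le2\|P_bx\|\beta_b$. By Cauchy–Schwarz, $N(\sum_bw_b)\le\sqrt{2N(x)\beta}\le\sqrt{2D\beta}$. Hence the changes of direction contribute at most

$$\Big|\Big\langle u,\sum_bw_b\Big\rangle\Big|\le\frac D2N_*(u)^2+\beta.$$

By Young's inequality, the changes of length contribute at most

$$\sum_b|\langle u,v_b\rangle|\,\|P_b(x-z)\|\le D\sum_b\frac{\langle u,v_b\rangle^2}{m_b}+\frac{\|x-z\|_H^2}{4D}.$$

Together with (8), these estimates bound the supremum by

$$\frac D2N_*(u)^2+D\sum_b\frac{\langle u,v_b\rangle^2}{m_b}.$$

The vectors $v_b$ do not depend on $u$. By Property 1 and (3), the expectation is at most $(\frac32+2)D\varsigma^2$. □

*Lemma 4 (Accuracy on a Ball): The output $x$ of Algorithm 1 satisfies $\mathbb EG(x)\le V(D)+6\sigma D$. If the noise is omitted, then $V(D)\le G(x)\le V(D)+3\sigma D$.*

*Proof:* Assume $D>0$, and translate so that $o=0$. On the ball $\{N\le D\}$, define

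$$\Phi_t(z)=\gamma\psi(z)+\sum_{i\le t}i\big[f(p_i)+\langle\mathcal G_i,z-p_i\rangle+\chi(z)\big].$$

Its minimizer is $z_t$. Let $E_t=W_tG(x_t)-\Phi_t(z_t)$, so that $E_0=0$.

Since $x_t-p_t=t(z_t-z_{t-1})/W_t$ and $t^2\le2W_t$, smoothness and convexity give

$$W_tG(x_t)\le W_{t-1}G(x_{t-1})+t\big[f(p_t)+\langle\nabla f(p_t),z_t-p_t\rangle+\chi(z_t)\big]+g\|z_t-z_{t-1}\|^2.$$

The choice of $T$ ensures $\gamma\ge4gD/m$. Using (3), we obtain

$$\begin{aligned}E_t-E_{t-1}\le{}&t\langle u_t,p_t-z_{t-1}\rangle\\&+\Big[t\langle u_t,z_{t-1}-z_t\rangle+\frac\gamma{4D}\|z_t-z_{t-1}\|_H^2-\Phi_{t-1}(z_t)+\Phi_{t-1}(z_{t-1})\Big].\end{aligned}$$

Condition on the past. The first term has mean zero. Apply Lemma 3 with $\Psi=\Phi_{t-1}/\gamma$ and $u=tu_t/\gamma$. It bounds the mean of the bracket by $4Dt^2T\sigma^2/\gamma$.

Let $x^\circ$ attain $V(D)$. Convexity and $\psi(x^\circ)\le3D/2$ give

$$\mathbb E\Phi_T(z_T)\le\mathbb E\Phi_T(x^\circ)\le W_TV(D)+\tfrac32\gamma D.$$

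Since $T\sum_{t\le T}t^2\le\frac43W_T^2$, we conclude that

$$\mathbb EG(x_T)-V(D)\le\frac{3\gamma D}{2W_T}+\frac{16D\sigma^2W_T}{3\gamma}=\Big(3+\frac83\Big)\sigma D.$$

Without noise, the second term is absent. Finally, $x_T$ lies in the ball, so $G(x_T)\ge V(D)$. □

*Lemma 5 (Accuracy of the Radius): Suppose that $x^\circ$ minimizes $G$, and put $D=N(x^\circ-o)$. Algorithm 2 always returns $\hat D\le\max\{2D,\eta\}$, and*

$$\mathbb EV(\hat D)-\min G\le10\Theta D.$$

*Proof:* If $D=0$, no index is active and both claims hold. Otherwise, choose $J$ with $D\le2^J<2D$. Then $h_j=0$ for $j\ge J$. By (6), every active index is at most $J$, which proves the first claim.

Put $\Sigma=V(\hat D)-\min G<\infty$. It vanishes if $\hat\jmath\ge J$. Otherwise, telescoping gives

$$\Sigma=\sum_{\hat\jmath<j\le J}2^{j-1}h_{j-1}.$$

This includes the case $\hat\jmath=-\infty$, by continuity of $V$ at $0$.

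Every index in this sum is inactive or fails to pass. In the first case, $Y_j<s+\frac32\theta\le\Theta$. In the second, $Y_j\le\Theta+|\omega|+|\xi_j|$. By (5), both cases give

$$h_{j-1}\le\tfrac32h_j+\Theta+\tfrac s2+|\omega|+|\xi_j|.$$

Multiplying by $2^{j-1}$ and summing, we obtain

$$\Sigma\le\tfrac34\Sigma+\sum_{j\le J}2^{j-1}\big(\Theta+\tfrac s2+|\omega|+|\xi_j|\big).$$

Hence $\mathbb E\Sigma\le4\cdot2^J(\Theta+2s)\le10\Theta D$, because $\Theta\ge8s$. □

*Lemma 6 (One-Stage Analysis): Put $G_k=F+\lambda_kN$. Suppose that numbers $M_k$ satisfy, for all $x\in\operatorname{dom}\varphi$,*

$$G_k(x)-G_k(x^*)\ge\tfrac12(F(x)-F^*)+\lambda_k\big(N(x-x^*)-M_k\big). \tag{9}$$

*Then $\Delta_k=\mathbb EN(x^k-x^*)$ satisfies*

$$\frac{\mathbb EF(x^k)-F^*}{2\lambda_k}+\Delta_k\le\frac{\Delta_{k+1}+3M_k+\eta}2. \tag{10}$$

*Consequently,*

$$\mathbb EF(\bar x)-F^*\le2\lambda_1\Big(2^{-K}N(x^*)+3\sum_{k=1}^K2^{-k}M_k+\eta\Big). \tag{11}$$

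*Proof:* The closed coercive function $G_k$ has a minimizer $x_k^\circ$. Applying (9) at this point gives $N(x_k^\circ-x^*)\le M_k$. Therefore

$$D_k:=N(x_k^\circ-x^{k+1})\le M_k+N(x^{k+1}-x^*).$$

Lemmas 4 and 5 give

$$\mathbb E[G_k(x^k)\mid x^{k+1}]-\min G_k\le10\Theta_kD_k+6\sigma_k(2D_k+\eta)\le\frac{\lambda_k}2(D_k+\eta).$$

Now use $\min G_k\le G_k(x^*)$, apply (9) at $x^k$, and take expectations. This proves (10). Iterating from $\Delta_{K+1}=N(x^*)$ proves (11). □

We can now state the main result.

*Theorem 2 (DP-ALS for GC Problems): Under Assumption 1, for every $K\ge1$ and every tolerance $\eta$, the output satisfies $A\bar x+B\bar y=c$ and*

$$\mathbb EF(\bar x)-F^*\le C\rho\,\big(N(x^*)+\eta\big).$$

*In particular,*

$$\mathbb EF(\bar x)-F^*\le\frac{Cl}{n\epsilon}\Big[\inf_Q\sqrt{d_Q\log(1/\delta)}\,\|x^*\|_Q+\log(1/\delta)\,\|x^*\|\Big]+C\rho\eta.$$

*For $\eta>0$, the expected number of evaluations of individual losses and their gradients is*

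$$\mathcal O\Big(Kn\Big[\log\Big(2+\frac{N(x^*)}\eta\Big)+\sqrt{\frac{ng\,(N(x^*)+\eta)}l}\,\Big]\Big). \tag{12}$$

*Proof:* The triangle inequality gives (9) with $M_k=2N(x^*)$. The utility bounds follow from (11), (7) and (4). Every iterate is a convex combination of points of $\operatorname{dom}\varphi$, which gives feasibility.

In stage $k$, the computation of the $\hat h_j$ stops no later than the first $j\ge j_0$ with $2^j\ge D_k$. All radii used are thus powers of two in $[\eta,4(D_k+\eta)]$. A call with radius $t$ has $\sigma\ge\theta/3$, so it makes $\mathcal O(1+\sqrt{ngt/l})$ passes over the data. Summing over the radii gives

$$\mathcal O\Big(\log(2+D_k/\eta)+\sqrt{ng(D_k+\eta)/l}\Big)$$

passes. Induction in (10) gives $\Delta_k\le6N(x^*)+\eta$, so $\mathbb ED_k\le8N(x^*)+\eta$. Jensen's inequality proves (12). □

*Remark 1:* Taking $Q=Q_\nu$ recovers (2) for every $\nu$ with $\tau d\ge\log(1/\delta)$. One stage suffices, so (12) grows as $n^{3/2}$ when the other parameters are fixed. The count in [1, Theorem 3] covers the inner iterations. Including the full gradient computed in each epoch makes it quadratic in $n$. Faster methods are known for tuned Euclidean problems, and we do not claim that (12) is optimal.

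*Theorem 3 (DP-ALS for SC Problems): Suppose in addition that $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $\mu>0$ is unknown to the algorithm. Then*

$$\mathbb EF(\bar x)-F^*\le C\inf_Q\Big\{\frac{\rho^2\,(d_Q+\log(1/\delta))}\mu+\mu\|x^*\|_{Q-I}^2\Big\}+C\rho\,\big(2^{-K}N(x^*)+\eta\big).$$

*Proof:* We use the standard argument for decomposable penalties [21]. Fix $b\ge1$ and put $v=x-x^*$. Applying the triangle inequality separately to the low and high blocks gives

$$N(x)-N(x^*)\ge N(v)-2N_{<b}(v)-2N_{\ge b}(x^*).$$

Since $\sum_{i<b}m_i\le m_b$, we have $N_{<b}(v)\le\sqrt{m_b}\,\|v\|$. Hence

$$2\lambda_kN_{<b}(v)\le\frac\mu4\|v\|^2+\frac{4\lambda_k^2m_b}\mu\le\frac{F(x)-F^*}2+\frac{4\lambda_k^2m_b}\mu.$$

Thus (9) holds with $M_k=2N_{\ge b}(x^*)+4\lambda_km_b/\mu$. The series $\sum_kk^32^{-k}$ converges, so (7) and (11) give

$$\mathbb EF(\bar x)-F^*\le C\Big(\frac{\rho^2m_b}\mu+\rho N_{\ge b}(x^*)\Big)+C\rho\,\big(2^{-K}N(x^*)+\eta\big).$$

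Given $Q$, choose the least $b\ge1$ with $m_{b-1}\ge2d_Q$. Then $m_b\le\max\{2m,8d_Q\}$. Since $j/q_j\le d_Q$, every $j>m_{b-1}$ has $q_j>2$, and hence $q_j\le2(q_j-1)$. Property 2 yields

$$\rho N_{\ge b}(x^*)\le2\rho\sqrt{2d_Q}\,\|x^*\|_{Q-I}\le\frac{2\rho^2d_Q}\mu+\mu\|x^*\|_{Q-I}^2.$$

Substituting these two estimates proves the theorem. □

*Remark 2:* Increasing $K$ and decreasing $\eta$ make the last term arbitrarily small, at no cost in privacy or in the leading term. Unlike [1, Theorem 4], the bound has no $\log n$ factor and needs no rank condition on $A$, although (12) exceeds the SC gradient count stated there. For $Q=Q_\nu$, the bias term is $\mu\nu\|x^*\|_{\mathcal L}^2$. It cannot be dropped. On a cycle, $d_{Q_\nu}\to1$ as $\nu\to\infty$, whereas Theorem 4(b) with $Q=I$ gives instances with error $\Omega(\rho^2d/\mu)$.

### B. Lower Bounds

In this subsection, put $\Lambda=\log(1/\delta)$ and assume

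$$n\ge10,\qquad\delta\le n^{-2},\qquad n\epsilon\ge\sqrt{d\Lambda}+\Lambda. \tag{13}$$

Let $w=\lceil\Lambda/(8\epsilon)\rceil$. Then

$$w\le\Lambda/\epsilon\le n,\qquad ne^{w\epsilon}\delta\le en\delta^{7/8}\le en^{-3/4}\le\tfrac12. \tag{14}$$

The next proof is a fingerprinting argument [22] with a Gaussian score, as in [23]. Repeating records to obtain the factor $\sqrt\Lambda$ is due to [24]. We use correlated records so that all frequencies are difficult at the same sample size.

We also use two standard Gaussian facts. If a Gaussian vector has covariance at most $v^2I$, then its norm has variance at most $v^2$. Its norm exceeds its mean by $t$ with probability at most $e^{-t^2/(2v^2)}$.

*Lemma 7: Assume (13) and $d_Q\ge400\Lambda$. For every $(\epsilon,\delta)$-DP algorithm with output $\bar y\in\mathcal E=\{y:\|y\|_Q\le D\}$, some data set of linear $l$-Lipschitz losses satisfies*

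$$\mathbb Ef(\bar y)-\min_{\mathcal E}f\ge\frac{\rho\sqrt{d_Q}\,D}{2000}.$$

*Proof:* **Construction.** Put $k=\lfloor n/w\rfloor\ge\frac12\sqrt{d/\Lambda}$ and $\varsigma=1/(20\sqrt\Lambda)$. Note that $\varsigma^2d_Q\ge1$. Draw independent vectors $Z\sim\mathcal N(0,\varsigma^2I)$ and $U_1,\dots,U_k\sim\mathcal N(0,Q^{-1}/d_Q)$. With $\bar U=k^{-1}\sum_iU_i$, define

$$z_i=U_i-\bar U+Z/k,\qquad a_i=d_QQ(U_i-\bar U)+Z/\varsigma^2.$$

Then $\sum_iz_i=Z$ and $k^{-1}\sum_ia_i=Z/\varsigma^2$. For $i'\ne i$, we have $\mathbb Ea_iz_{i'}^T=-I/k+I/k=0$. By joint Gaussianity, $a_i$ is independent of $(z_{i'})_{i'\ne i}$. Its covariance is at most $d_QQ+\varsigma^{-2}I\preceq2d_QQ$.

Let $\tilde z_i$ be the projection of $z_i$ onto the Euclidean ball of radius $3$. The data set contains $w$ copies of each loss $-\frac l3\langle\tilde z_i,\cdot\rangle$. The remaining losses are zero.

**Privacy step.** Put $v=D\sqrt{2d_Q}$. Replace the $w$ copies of the $i$th loss by zero losses. The resulting output is independent of $a_i$, so its inner product with $a_i$ exceeds $v\sqrt{2\Lambda}$ with probability at most $\delta$. Apply Lemma 1(c) conditionally on the Gaussian vectors, and then average:

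$$p:=\Pr\big[\langle\bar y,a_i\rangle>v\sqrt{2\Lambda}\big]\le2we^{w\epsilon}\delta.$$

By (13) and (14), $p\sqrt d\le2\sqrt\Lambda\,ne^{w\epsilon}\delta\le\sqrt\Lambda$.

We always have $\langle\bar y,a_i\rangle\le D\|Q^{-1/2}a_i\|$. The right side has mean at most $v\sqrt d$ and variance at most $v^2$. Hence

$$\mathbb E\langle\bar y,a_i\rangle\le v\sqrt{2\Lambda}+pv\sqrt d+v\le5D\sqrt{d_Q\Lambda}.$$

Averaging over $i$ gives $\mathbb E\langle\bar y,Z\rangle\le\frac14\varsigma D\sqrt{d_Q}$.

**Accuracy step.** The Gaussian variance bound gives

$$\mathbb E\max_{y\in\mathcal E}\langle y,Z\rangle=D\,\mathbb E\|Q^{-1/2}Z\|\ge\varsigma D\sqrt{d_Q-1}\ge\tfrac34\varsigma D\sqrt{d_Q}.$$

Thus $\mathbb E\max_{y\in\mathcal E}\langle y-\bar y,Z\rangle\ge\frac12\varsigma D\sqrt{d_Q}$.

It remains to account for the projections. We have $\mathbb E\|z_i\|^2\le1+d\varsigma^2/k^2\le2$, and the covariance of $z_i$ is at most $2\varsigma^2I$. Therefore

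$$\mathbb E\|z_i-\tilde z_i\|\le\int_1^\infty e^{-100\Lambda t^2}\,dt\le\delta.$$

The set $\mathcal E$ has Euclidean diameter at most $2D$. Replacing $Z$ by $\sum_i\tilde z_i$ thus changes the expected gap by at most $2Dk\delta\le D/4\le\frac14\varsigma D\sqrt{d_Q}$. Averaged over data sets, the excess risk is at least

$$\frac{wl}{3n}\cdot\frac{\varsigma D\sqrt{d_Q}}4\ge\frac{\rho\sqrt{d_Q}\,D}{1920}.$$

Some data set attains at least this average. □

The following theorem uses the criterion $R$ alone, so it also covers algorithms whose outputs violate the constraint.

*Theorem 4 (Optimality for Every Operator): Assume (13), and fix any low-pass $Q$, which the algorithm may know.*

*(a) Suppose that an $(\epsilon,\delta)$-DP algorithm satisfies*

$$\mathbb ER(\bar x,\bar y)\le\kappa\|x^*\|_Q+\kappa_0 \tag{15}$$

*on all instances satisfying Assumption 1, where the finite numbers $\kappa,\kappa_0$ depend only on $n,d,l,g,\epsilon,\delta,Q$. Then*

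$$\kappa\ge\frac{c_0\,l}{n\epsilon}\Big(\sqrt{d_Q\log(1/\delta)}+\log(1/\delta)\Big).$$

*(b) Let $d_Q\ge400\Lambda$ and $\mu>0$. Every $(\epsilon,\delta)$-DP algorithm has $\mathbb ER(\bar x,\bar y)\ge c_0\rho^2d_Q/\mu$ on some instance where $F$ is $\mu$-strongly convex and $\mu\|x^*\|_{Q-I}^2\le\rho^2d_Q/\mu$.*

*(c) If an algorithm satisfying (15) is RDP of any order $\alpha>1$, with any finite parameter, then $\kappa>l/8$.*

*Proof:* All instances use the constraint $x=y$.

(a) First take $r=0$, so that $R(x,y)=f(x)-\min f$. Let the data set $\mathcal D_D$ contain $w$ copies of

$$x\mapsto l\sqrt{(l/g)^2+\|x-De_1\|^2},$$

with all other losses zero. This function is convex, $l$-Lipschitz and $g$-smooth. The solution is $De_1$, with $\|De_1\|_Q=D$, and

$$R(x,y)\ge\frac{wl}n\big(\|x-De_1\|-l/g\big).$$

Suppose that $\kappa\le wl/(8n)$. As $D\to\infty$, (15) gives $\mathbb E\|\bar x-De_1\|\le D/8+\mathcal O(1)$. By Markov's inequality, the event $O_D=\{\|\bar x\|\ge D/2\}$ has probability at least $\frac34-o(1)$ under $\mathcal D_D$.

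Under the all-zero data set, the output law does not depend on $D$, so the probability of $O_D$ tends to zero. Lemma 1(c) then gives $\frac34\le we^{w\epsilon}\delta$, contradicting (14). Hence $\kappa\ge l\Lambda/(64n\epsilon)$. This proves (a) when $d_Q<400\Lambda$.

If $d_Q\ge400\Lambda$, also consider linear losses with $r$ the indicator function of $\mathcal E$. For linear $f$, we have $r'(y^*)=-\nabla f$, so $R(x,y)=F(y)-F^*$. An output $\bar y\notin\mathcal E$ has infinite error and may be replaced by $0$. Lemma 7 gives $\kappa D+\kappa_0\ge\rho\sqrt{d_Q}\,D/2000$. Let $D\to\infty$ and combine the two bounds on $\kappa$.

(b) Take $D=\rho\sqrt{d_Q}/(2000\mu)$, and add $\frac\mu2\|y\|^2$ to the indicator of $\mathcal E$. The added term lies in $[0,\mu D^2/2]$ on $\mathcal E$. By Lemma 7, some data set has expected error at least $\mu D^2-\mu D^2/2=\mu D^2/2$. Moreover, $\|x^*\|_{Q-I}\le D$.

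(c) Repeat the first construction with $n$ copies of the loss, and suppose that $\kappa\le l/8$. Again, $O_D$ has probability at least $\frac34-o(1)$ under $\mathcal D_D$, and probability tending to zero under the all-zero data set. Applying Lemma 1(d) $n$ times forces the first probability to tend to zero as well, a contradiction. □

*Remark 3:* Since $\|x^*\|\le\|x^*\|_Q$, Theorem 2 matches part (a) for all $Q$ simultaneously. Theorem 3 matches part (b), up to its tolerance terms. In part (c), the coefficient does not decrease with $n$. Thus no choice of step size, iteration count or positive noise level gives the algorithms of [1] the guarantee of Theorem 2.

## V. Application to Fused Lasso

The fused Lasso favors piecewise constant solutions. We compare the guarantees for such solutions on a cycle, using the real Fourier basis. Write $\mathrm{TV}(x)=\sum_i|x_{i+1}-x_i|$, with cyclic indices.

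*Corollary 1: On a cycle, DP-ALS satisfies*

$$\mathbb EF(\bar x)-F^*\le C\rho\Big(\sqrt{\log(1/\delta)}\,\|x^*\|+\sqrt d\,\mathrm{TV}(x^*)\log d+\eta\Big).$$

*Proof:* By summation by parts, the unitary Fourier coefficient of $x$ at frequency $1\le k\le d/2$ has modulus at most

$$\frac{\mathrm{TV}(x)}{2\sqrt d\,\sin(\pi k/d)}\le\frac{\sqrt d\,\mathrm{TV}(x)}{4k}.$$

For $j\ge2$, the vector $e_j$ has frequency $\lfloor j/2\rfloor\ge j/3$. Hence $|\langle x,e_j\rangle|\le2\sqrt d\,\mathrm{TV}(x)/j$, and $m_b\|P_bx\|^2\le8d\,\mathrm{TV}(x)^2$ for $b\ge1$. At most $\lceil\log_2d\rceil$ of these blocks are nonempty. Apply Theorem 2. □

For example, let $d$ be even and let $x^*$ be the indicator vector of half of the cycle. Apart from the tolerance, Corollary 1 gives

$$\mathcal O\Big(\rho\,\|x^*\|\big(\sqrt{\log(1/\delta)}+\log d\big)\Big).$$

The formula in [1, Remark 1] gives $\tau\ge(1+4\nu)^{-1/2}$. Since $\|x^*\|_{Q_\nu}^2=d/2+2\nu$, every $\nu\ge0$ satisfies

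$$\tau d\,\|x^*\|_{Q_\nu}^2\ge\frac d2\cdot\frac{d+4\nu}{\sqrt{1+4\nu}}\ge\sqrt d\,\|x^*\|^2.$$

The bound (2) is therefore at least $\rho\,d^{1/4}\|x^*\|$, even with perfect tuning.

## VI. Conclusion and Future Work

We gave a private algorithm for Problem (1) that needs no smoothing coefficient, no bound on the solution and no strong convexity parameter. Under (13), its GC guarantee is optimal for all low-pass operators of a graph at once. The cost of not knowing the scale is an additive term of order $l\|x^*\|\log(1/\delta)/(n\epsilon)$. It remains open whether nearly linear gradient complexity and inexpensive ADMM steps can give the same guarantee. We also have not determined whether the additional $\log(1/\delta)$ in Theorem 3 is necessary when $d_Q$ is small.
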